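\documentclass[letterpaper,12pt]{article}
\usepackage{mathptmx,geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}

\begin{document}
\title{Estimating Average Treatment Effects when Confounders are Missing at Random is NP-Hard, Even if Almost Every Record is Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
An observational study can estimate a treatment effect only by adjusting for confounders, and in most studies some confounders go unrecorded for some subjects. The usual response is to assume that they are missing at random (MAR), specify a model for the complete data, and impute. If the model is correct and a fair share of the records are complete, likelihood theory promises an accurate estimate whatever the missingness mechanism may be. It does not say whether that estimate can be computed.

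We show that in general it cannot, and that no other procedure can take its place. We exhibit a logistic model with one unknown parameter in which maximum likelihood estimates the average treatment effect with error $O(n^{-1/2})$, uniformly in the number of confounders. Yet, unless NP-complete problems have randomized polynomial-time algorithms, every polynomial-time estimator has a worst-case error that does not tend to zero. The best such error is exactly what could be achieved without assuming MAR. This holds even if every record is complete with probability at least $0.99$.

\subsection{Missing Data}
Two versions of MAR are in use. In the version of Rubin (1976), the probability of each missingness pattern may depend on the values observed under that pattern. In the variable-based version (Mohan and Pearl, 2021), it may depend only on variables that are never missing. Under either one the mechanism factors out of the likelihood, so statistical theory has little reason to separate them. Robins and Gill (1997) showed that Rubin's version is broader than it appears, since it admits mechanisms that no sequential process of observation can generate.

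Without MAR, treatment effects are typically identified only up to an interval (Manski, 2003). MAR is the assumption that is meant to shrink this interval to a point.

\subsection{Approaches to Address Missing Data}
Complete case estimation is fast but may be biased under MAR. Multiple imputation (Rubin, 1987) and fractional imputation (FI; Kim, 2011) remove the bias by approximating the conditional law of the missing values. FI draws $M$ imputations per record once and then updates only their weights. Corder and Yang (2019) developed FI for average treatment effects under Rubin's MAR, with asymptotic theory for a fixed number of confounders and $M\to\infty$. They presented it as efficient both statistically and computationally, studied the choice of $M$ by simulation, and noted that variable-based MAR can be handled similarly. Their article prompts our question: can any method have both kinds of efficiency as the number of confounders grows?

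Recent work gives convergence rates for likelihood methods under general MAR, without bounds on running time (Ch\'erief-Abdellatif and N\"af, 2026; Zou et al., 2026). Computing conditional probabilities in a Bayesian network is NP-hard, even approximately (Cooper, 1990; Dagum and Luby, 1993). That does not settle our question. The hard conditioning events might almost never occur in a sample, and an estimator need not compute conditional probabilities at all. Indeed, Van den Broeck et al.\ (2015) give consistent estimators under variable-based MAR that avoid them.

The closest results we know are those of Verchand et al.\ (2026) and Diakonikolas et al.\ (2026). They find gaps between statistical and computational limits for Gaussian data that are partly missing \emph{not} at random, with lower bounds for restricted families of algorithms such as statistical queries. The obstacle to ignorable inference found by Robins and Ritov (1997) is of a different kind. It is statistical, arises in nonparametric models, and disappears when the mechanism is known.

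\subsection{Computation as a Barrier to Ignorability}
Our lower bounds concern correctly specified models with exactly ignorable mechanisms, and they cover all algorithms. The results are as follows.
\begin{enumerate}
\item Under Rubin's MAR, improving by any constant factor on the error attainable without MAR is NP-hard under randomized reductions. Under the randomized exponential time hypothesis it takes time $2^{\Theta(k)}$, where $k$ is the size parameter of our model (Theorem~\ref{thm:np}).
\item This is the exact complexity of the problem. Polynomial-time ignorable inference is possible in all efficiently samplable models if and only if $\NP\subseteq\BPP$ (Theorem~\ref{thm:iff}).
\item For variable-based MAR, the corresponding two-point problem is hard for some efficiently samplable model if and only if one-way functions exist (Theorem~\ref{thm:owf}).
\item Under the learning with errors assumption, the same lower bound holds in the normal general location model, with one incomplete pattern and a single-index mechanism (Theorem~\ref{thm:lwe}).
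\end{enumerate}

The main new idea is to use a zero-knowledge proof as a missingness mechanism. Soundness of the proof ensures that the pattern probabilities are valid on the whole sample space. Zero knowledge ensures that the incomplete records can be simulated without solving the hard problem. The cut-and-choose test that we use is in the tradition of Blum (1986), Goldreich et al.\ (1991) and Kilian et al.\ (1997). Items 3 and 4 adapt ideas of Goldreich (1990) and Regev (2009); encryption was used to prove hardness of learning by Klivans and Sherstov (2009), among others.

Section 2 fixes notation and gives the statistical benchmarks. Section 3 treats Rubin's MAR, Section 4 treats variable-based MAR, and Section 5 turns to the general location model. Section 6 discusses what the results do and do not imply.

\section{Setup and Notation}
\subsection{Treatment Effect Estimation Notation}
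Subjects are independent copies of $Z=(X,A,Y)$, with confounders $X$, binary treatment $A$ and outcome $Y=Y(A)$. The target is $\tau_0=E\{Y(1)-Y(0)\}$.

Our models have one unknown parameter $\theta\in(0,1)$. Write $X=(B,X')$ with $B$ binary, and let
\begin{equation}\label{eq:base}
\pr(A=1)=\tfrac12,\qquad \pr(B=1\mid A=1)=\tfrac12,\qquad \pr(B=1\mid A=0)=\theta .
\end{equation}
Given $B$, the vector $X'$, the treatment and the pair of potential outcomes are mutually independent. The conditional laws of $X'$ and of the potential outcomes are known. The law of $Y(0)$ does not depend on $B$, and $E\{Y(1)-Y(0)\mid B\}=\gamma(2B-1)$ for a known $\gamma>0$. Treatment is therefore unconfounded given $X$, the propensity score is logistic in $B$ and satisfies overlap, and
\[
\tau_0=\gamma(\theta-\tfrac12).
\]
With fully observed data, $\tau_0$ is estimated by a sample proportion.

\begin{example}[Binary outcome]\label{ex:bin}
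Let $\mathrm{logit}\,\pr(Y=1\mid X,A)=A(2B-1)\log3$. Then $\gamma=1/4$.
\end{example}
\begin{example}[Continuous outcome]\label{ex:cont}
Let $Y=A(2B-1)+\epsilon_Y$ with $\epsilon_Y\sim N(0,1)$. Then $\gamma=1$.
\end{example}
Sections 3 and 4 use Example~\ref{ex:bin}, and Section 5 allows either. It remains only to choose the law of $X'$ given $B$.

\subsection{Missing Data Notation}
Let $R$ be the set of observed coordinates; in our treatment effect models it always includes $A$ and $Y$. We observe $(R,Z_R)$. Write $\pi_r(z)=\pr(R=r\mid Z=z)$, and write $\pi_{\mathrm{full}}$ for the probability of a complete record. Fix a rational $\sigma\in(0,1)$.

\begin{assumption}[Rubin's MAR]\label{as:mar}
For every $r$, the function $\pi_r(z)$ depends on $z$ only through $z_r$.
\end{assumption}
\begin{assumption}[Complete records]\label{as:pos}
For every $z$, $\pi_{\mathrm{full}}(z)\ge\sigma$.
\end{assumption}
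Both are required at every point of the product sample space, so Assumption~\ref{as:mar} is the strong ``everywhere'' form of MAR (Seaman et al., 2013). A mechanism is \emph{variable-based MAR} if, for a known set $F$ of always observed coordinates, every $\pi_r$ depends only on $z_F$.

\subsection{Treatment Effect Estimation Under MAR}
For a complete-data law $P$ with density $f$, let $f_r$ be the marginal density of $Z_r$. The ignorable likelihood of $n$ records is $L(P)=\prod_i f_{R_i}(Z_{i,R_i})$. Let $h^2(P,P')=\int(\sqrt f-\sqrt{f'})^2$. The following bound is standard in form.

\begin{lemma}\label{lem:lr}
Under Assumptions 1--2, if $P$ is the true law, then for any $P'$ and $\lambda>0$,
\[
\pr\{L(P')\ge\lambda L(P)\}\le\lambda^{-1/2}\exp\{-n\sigma h^2(P,P')/2\}.
\]
\end{lemma}
\begin{proof}
Both $\pi_rf_r$ and $\pi_rf_r'$ are probability densities for $(R,Z_R)$. Their squared Hellinger distance is at least the contribution of the complete pattern, hence at least $\sigma h^2(P,P')$. Thus $E\{L(P')/L(P)\}^{1/2}\le\{1-\sigma h^2(P,P')/2\}^n$. Apply Markov's inequality.
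\end{proof}

The constant that appears throughout the article is
\[
\Delta=\gamma\,\frac{1-\sigma}{2(1+\sigma)} .
\]

\begin{theorem}\label{thm:stat}
Let the law of $X'$ given $B$ be arbitrary.
\begin{enumerate}
\item[(a)] Under Assumptions 1--2, maximum likelihood satisfies $E|\hat\tau-\tau_0|\le4\gamma(\sigma n)^{-1/2}$.
\item[(b)] Under Assumption 2 alone, an estimator computed from two complete case proportions satisfies $E|\hat\tau-\tau_0|\le\Delta+2\gamma\sigma^{-1}n^{-1/2}$. Under Assumption 2 alone, no estimator has worst-case error below $\Delta$.
\end{enumerate}
\end{theorem}
The proof is in the appendix. Thus $\Delta$ is the price of giving up MAR, and part (a) says that MAR removes it when computation is free.

Our lower bounds use two parameter values, $\theta_1=1/(1+\sigma)$ and $\theta_0=\sigma/(1+\sigma)$. Under $\theta_b$ we have $\tau_0=(2b-1)\Delta$ and $\pr(B=b\mid A=0)=1/(1+\sigma)$. Define \emph{reference experiment $b$} as follows: draw a record under $\theta_b$ and, if $A=0$ and $B=b$, flag it with probability $1-\sigma$.

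\begin{lemma}\label{lem:ref}
The probability of a flag and the law of an unflagged record do not depend on $b$. A flagged record has $A=0$ and $B=b$; its outcome has the law of $Y(0)$, and $X'$ is drawn independently from its law given $B=b$.
\end{lemma}
\begin{proof}
Treated records are never flagged and their law does not involve $\theta$. Among controls, each value of $B$ occurs unflagged with probability $\sigma/(1+\sigma)$. The rest follows from the conditional independences in Section 2.1.
\end{proof}

\subsection{Computational Notation}
We consider sequences of models indexed by a size parameter $k$. An estimator is a randomized algorithm that is given $k$, requests as many records as it wishes, and returns a number. Its running time includes reading the records. The hypothesis $\NP\not\subseteq\BPP$ says that satisfiability has no randomized polynomial-time algorithm. The randomized exponential time hypothesis (ETH) says that, for some $c>0$, satisfiability of 3-CNF formulas in $k$ variables has no randomized algorithm running in time $O(2^{ck})$.

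When an algorithm simulates a record, it approximates each probability to within $2^{-k}$. For $n\le2^{k/2}$ records this costs $o(1)$ in total variation, and we do not mention it again.

An estimate can be turned into a guess of $b$. Clip $\hat\tau$ to $[-\Delta,\Delta]$, and set $\hat b=1$ with probability $(1+\hat\tau/\Delta)/2$ and $\hat b=0$ otherwise. Clipping does not increase the error, so under $\theta_b$
\begin{equation}\label{eq:guess}
\pr(\hat b\ne b)\le E|\hat\tau-\tau_0|/(2\Delta).
\end{equation}

\section{Hardness Under Rubin's MAR}
\subsection{Constructing the Confounder Model}
We use a sequence of logistic regressions for binary confounders. This is a standard imputation model (Lipsitz and Ibrahim, 1996), and it is the type used in the worked example of Corder and Yang (2019).

Let $U=(U_1,\dots,U_k)$, where $U_1=B$ and $U_2,\dots,U_k$ are independent fair bits. For each $t=1,\dots,2k$ there is a \emph{block} of further confounders. It contains a vector $K^t$ of $k$ independent fair bits and three kinds of derived variable. Each derived variable has an integer-valued linear predictor $\ell$:
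\begin{center}
\begin{tabular}{l|l|l}
Variable & Predictor $\ell$ & Intended value\\ \hline
$C_i^t$ & $U_i+K_i^t-1$ & $U_iK_i^t$\\
$V_i^t$ & $U_i+K_i^t-2C_i^t$ & $U_i\oplus K_i^t$\\
$G^t_{I,u}$ & $1-\#\{i\in I:K_i^t\ne u_i\}$ & $1\{K^t_I=u\}$
\end{tabular}
\end{center}
Here $\oplus$ is addition modulo 2, $1\le i\le k$, the set $I\subseteq\{1,\dots,k\}$ has one to three elements, and $u\in\{0,1\}^I$. Given all earlier variables, a derived variable equals one with log odds $k(2\ell-1)$.

Call this model $\mathcal M_k$. It has $p=O(k^4)$ confounders and gives positive probability to every binary vector. Each regression for a derived variable has at most three predictors and coefficients of size at most $5k$.

A record is \emph{exact} if every derived variable equals $1\{\ell\ge1\}$, in which case each takes its intended value. Each derived variable errs with probability at most $2^{-k}$. A record from $\mathcal M_k$ can therefore be coupled with an exact record so that they differ with probability at most $p2^{-k}$.

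\subsection{Constructing the Missingness Mechanism}
Let $\varphi$ be a 3-CNF formula in $k$ variables with exactly one solution $x^*$. Represent its $j$th clause by a pair $(I_j,f_j)$, so that $x$ violates the clause exactly when $x_{I_j}=f_j$. The model $\mathcal M_k$ does not depend on $\varphi$; only the mechanism will.

For $s\in\{0,1\}^k$ and $c\in\{0,1\}^{2k}$, the \emph{inspection} $(s,c)$ of a record proceeds as follows.
\begin{description}
\item[Step 0.] Read $A$ and $Y$.
\item[Step 1.] For each block with $c_t=0$, read $K^t$ and all of $G^t$. The block passes if $G^t_{I,u}=1\{K_I^t=u\}$ for every $(I,u)$.
\item[Step 2.] For each block with $c_t=1$, read $V^t$. Then for each clause $j$ read $G^t_{I_j,u}$ at $u=(V^t\oplus s)_{I_j}\oplus f_j$. The block passes if all these entries of $G^t$ are zero.
\item[Step 3.] Accept if $A=0$ and every block has passed.
\end{description}
No inspection reads $U$. Put $\delta=(1-\sigma)/(1+2^{-k})$, and for each incomplete pattern $r$ define
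\begin{equation}\label{eq:mech}
\pi_r(z)=\delta\,2^{-2k}\,\#\{(s,c): s_1=0,\ \text{inspection $(s,c)$ of $z$ reads exactly $r$ and accepts}\}.
\end{equation}
The remaining probability goes to the complete pattern. The sum runs over exponentially many $s$ with no normalization for their number, so it is not obvious that any probability remains.

\begin{lemma}[Validity]\label{lem:valid}
Equation (\ref{eq:mech}) defines a mechanism satisfying Assumptions 1--2.
\end{lemma}
\begin{proof}
If an inspection of $z$ reads exactly $r$, it takes the same steps and reaches the same decision on any $z'$ with $z'_r=z_r$. Hence $\pi_r$ depends only on $z_r$.

Now fix any binary vector $z$, exact or not. Suppose that for a given $s$, block $t$ would pass both Step 1 and Step 2. Then for every clause $K^t_{I_j}\ne(V^t\oplus s)_{I_j}\oplus f_j$. This says that $K^t\oplus V^t\oplus s$ satisfies $\varphi$, so
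\[
s=K^t\oplus V^t\oplus x^* .
\]
Let $n_s$ be the number of blocks for which this equation holds. Then $\sum_sn_s=2k$, and at most $2^{n_s}$ vectors $c$ lead to acceptance with shift $s$. Because $(2^a-1)+(2^{a'}-1)\le2^{a+a'}-1$ for $a,a'\ge0$,
\[
\sum_s2^{n_s}=2^k+\sum_s(2^{n_s}-1)\le2^k+2^{2k}.
\]
The incomplete patterns therefore have total probability at most $\delta(1+2^{-k})=1-\sigma$.
\end{proof}

\begin{lemma}[Simulation]\label{lem:sim}
Let $b=x_1^*$. There is an algorithm that is given only $\varphi$, runs in time $\poly(k)$, and returns a record within total variation $\poly(k)2^{-k}$ of an observed record from $\mathcal M_k$ with parameter $\theta_b$ and mechanism (\ref{eq:mech}).
\end{lemma}
\begin{proof}
At a cost of $p2^{-k}$ we may take the record to be exact. Then Step 1 always passes. In Step 2, the entry read for clause $j$ equals one exactly when $(U\oplus s)_{I_j}=f_j$, so the block passes exactly when $s=U\oplus x^*$.

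For a control record, the accepting inspections are thus those with $c=0$ and those with $s=U\oplus x^*$. The first kind has total probability at most $2^{-k}$ in (\ref{eq:mech}). The second kind has $s_1=0$ exactly when $B=b$, and then has total probability $\delta$, which is within $2^{-k}$ of $1-\sigma$. At a further cost of $2\cdot2^{-k}$, the observed record can therefore be generated in this way. Run reference experiment $b$ with exact records. Report an unflagged record in full. For a flagged record, draw $c$ uniformly and report what inspection $(U\oplus x^*,c)$ reads.

By Lemma~\ref{lem:ref}, the flag and the unflagged records can be generated without knowing $b$. Consider a flagged record. It has $A=0$ and an independent outcome with the law of $Y(0)$. The shift $s=U\oplus x^*$ is uniform subject to $s_1=0$, because $U_2,\dots,U_k$ are uniform. Given $U$ and $c$ the blocks are independent, and they look as follows.
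\begin{itemize}
\item If $c_t=0$, then $K^t$ is uniform and $G^t$ is its table of indicators.
\item If $c_t=1$, then $V^t=U\oplus K^t$ is uniform. The entries of $G^t$ that are read are all zero, and their positions are determined by $V^t$, $s$ and $\varphi$.
\end{itemize}
The algorithm draws $s$, $c$, $Y$ and the blocks directly from this description, which involves neither $U$ nor $x^*$.
\end{proof}

The simulated data are a function of $\varphi$ and random bits. Nevertheless, they follow a MAR law whose treatment effect is positive if $x^*_1=1$ and negative if $x_1^*=0$.

\subsection{Complexity Results}
Let $\mathrm{Risk}_k(\hat\tau)$ be the supremum of $E|\hat\tau-\tau_0|$ in $\mathcal M_k$ over $\theta\in(0,1)$ and all mechanisms satisfying Assumptions 1--2. We use two published results. Suppose a randomized algorithm finds the solution of every uniquely satisfiable 3-CNF formula in $k$ variables with probability at least $2/3$. If it runs in polynomial time, then $\NP\subseteq\BPP$ (Valiant and Vazirani, 1986). If for every $c>0$ there is such an algorithm running in time $O(2^{ck})$, then randomized ETH is false (Calabro et al., 2008).

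\begin{theorem}\label{thm:np}
Fix any rational $\sigma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\NP\not\subseteq\BPP$, then
\[
\min_{\hat\tau\text{ polynomial time}}\ \limsup_{k\to\infty}\ \mathrm{Risk}_k(\hat\tau)=\Delta .
\]
\item[(b)] Under randomized ETH, there is $c>0$ such that $\limsup_k\mathrm{Risk}_k(\hat\tau)\ge\Delta$ for every estimator running in time $2^{ck}$.
\item[(c)] The maximum likelihood estimator has risk at most $4\gamma(\sigma n)^{-1/2}$ for every $k$. Its likelihood can be evaluated in $O(4^kpn)$ arithmetic operations.
\end{enumerate}
The lower bounds hold even if $\theta$ is known to lie in $\{\theta_0,\theta_1\}$.
\end{theorem}
\begin{proof}
Suppose an estimator runs in time $T(k)\le2^{k/2}$ and, for some $\varepsilon>0$ and all large $k$, has error at most $(1-\varepsilon)\Delta$ at both $\theta_0$ and $\theta_1$ under every permitted mechanism. Let $\varphi$ have the unique solution $x^*$. Run the estimator on records from Lemma~\ref{lem:sim} and form the guess $\hat b$.

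By Lemma~\ref{lem:valid} the mechanism is permitted. The simulated sample is within total variation $T(k)\poly(k)2^{-k}=o(1)$ of a true sample. By (\ref{eq:guess}), $\hat b=x_1^*$ with probability at least $1/2+\varepsilon/4$ for all large $k$. A majority vote over $O(\varepsilon^{-2}\log k)$ independent runs is therefore wrong with probability at most $1/(3k)$. Repeating this with each variable of $\varphi$ placed first recovers $x^*$ with probability at least $2/3$, in time $\poly(k)T(k)$. The two cited results give the lower bounds in (a) and (b). The estimator of Theorem~\ref{thm:stat}(b) with $n=k$ attains the minimum in (a).

The risk bound in (c) is Theorem~\ref{thm:stat}(a). Given $U$, the blocks are independent. Given $U$ and $K^t$, the pairs $(C_i^t,V_i^t)$ and the entries of $G^t$ are independent. The probability of any partial record is thus a sum over $U$ of a product, over blocks, of sums over $K^t$. This takes $O(4^kp)$ operations.
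\end{proof}

\begin{remark}[Known mechanism]\label{rem:known}
The reduction knows $\varphi$, which determines the mechanism, so the lower bounds hold even if the analyst is told $\varphi$. The pattern probabilities can also be made explicit. Add $k$ independent fair bits to $X$, and let inspection $(s,c)$ read the $i$th one exactly when $s_i=1$. The proofs are unchanged. Now each pattern determines $(s,c)$, so every $\pi_r(z)$ with $r$ incomplete is computable from $\varphi$ in polynomial time. Inverse probability weighting does not escape the bound, because it needs $\pi_{\mathrm{full}}$, which is one minus an exponentially long sum.
\end{remark}

\begin{remark}[Size of the coefficients]
For part (a), the log odds $k(2\ell-1)$ may be replaced by $\lambda_k(2\ell-1)$ with any polynomial-time computable integers $\lambda_k\le k$ such that $\lambda_k/\log k\to\infty$. The only change is that the coupling error for $n$ records becomes $npe^{-\lambda_k}$, which is still $o(1)$.
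\end{remark}

The hypothesis $\NP\not\subseteq\BPP$ cannot be weakened, and our one-parameter problem is as hard as ignorable inference ever is. A \emph{circuit model} is a family $\{P_\vartheta:\vartheta\in\{0,1\}^d\}$ of laws on binary vectors, described by a Boolean circuit that maps $\vartheta$ and fair coin flips to a draw from $P_\vartheta$.

\begin{theorem}\label{thm:iff}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\NP\subseteq\BPP$.
\item[(ii)] There is a randomized algorithm that takes any circuit model, $n$ records from $P_\vartheta$ subject to any mechanism satisfying Assumptions 1--2, and $\eta\in(0,1)$. It runs in time polynomial in the circuit size, $n$ and $\log(1/\eta)$, and with probability at least $1-\eta$ returns $\hat\vartheta$ with
\[
h^2(P_{\hat\vartheta},P_\vartheta)\le\frac{2\{d\log2+\log(4/\eta)\}}{\sigma n}.
\]
\item[(iii)] For some $\varepsilon>0$, a polynomial-time estimator in $\mathcal M_k$ has error at most $(1-\varepsilon)\Delta$ for all large $k$, both $\theta\in\{\theta_0,\theta_1\}$, and all mechanisms satisfying Assumptions 1--2.
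\end{enumerate}
\end{theorem}
\begin{proof}
That (iii) implies (i) was shown in the proof of Theorem~\ref{thm:np}.

Assume (i). Up to a constant factor, $L(P_\vartheta)$ counts the $n$-tuples of coin sequences whose outputs agree with the observed values. Such a count can be approximated within a factor of two in deterministic polynomial time with an oracle in the polynomial hierarchy (Stockmeyer, 1983). A maximizer $\hat\vartheta$ of this approximation can be found by binary search with an oracle one level higher, and it satisfies $L(P_{\hat\vartheta})\ge L(P_\vartheta)/4$. Under (i) the whole hierarchy is contained in $\BPP$ (Zachos, 1988), so $\hat\vartheta$ can be computed in the stated time with failure probability at most $\eta/2$. By Lemma~\ref{lem:lr} with $\lambda=1/4$ and a union bound, the probability that some parameter with squared distance above $u$ has likelihood at least $L(P_\vartheta)/4$ is at most $2^{d+1}e^{-n\sigma u/2}$. Setting this equal to $\eta/2$ gives (ii).

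Assume (ii). Apply it with $d=1$ and $\eta=1/4$ to a circuit that samples $\mathcal M_k$ at $\theta_0$ or $\theta_1$. The two laws have $h^2\ge(\theta_1-\theta_0)^2/2$, as in the proof of Theorem~\ref{thm:stat}. A constant number of records therefore identifies the right one with probability at least $3/4-o(1)$. Reporting its treatment effect gives error at most $\Delta/2+o(1)$, which is (iii).
\end{proof}

\subsection{Consequences for Imputation and Interval Estimation}
Consider FI with any proposal that can be sampled and evaluated in polynomial time, and with polynomially many reweighting iterations. It runs in time $\poly(n,M,k)$. Under randomized ETH, its worst-case error in $\mathcal M_k$ cannot stay below $(1-\varepsilon)\Delta$ unless $nM$ is exponential in $k$ along a subsequence. This is so although every working model is correct. The same reasoning applies to multiple imputation, Monte Carlo EM, and weighted or doubly robust estimators, however their nuisance functions are fitted.

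Discarding the incomplete records is then nearly the best one can do. The odds of $B=1$ among complete controls are within a factor $1/\sigma$ of the true odds. The complete case proportion therefore estimates $\tau_0$ with asymptotic error at most $\gamma(1-\sqrt\sigma)/(1+\sqrt\sigma)$. This exceeds $\Delta$ by the factor $2(1+\sigma)/(1+\sqrt\sigma)^2$, which is below $1.011$ when $\sigma\ge2/3$.

Intervals fare no better. Suppose a polynomial-time interval has coverage at least $1-\alpha$ and, with probability at least $2\alpha+\varepsilon$, length below $2\Delta$, for all large $k$ and all permitted laws. If it contains exactly one of $\pm\Delta$, report that value, and otherwise report zero. At $\theta_0$ or $\theta_1$ this reports the true value with probability at least $\alpha+\varepsilon$ and the opposite value with probability at most $\alpha$. Its error is at most $(1-\varepsilon)\Delta$, so $\NP\subseteq\BPP$. Confidence validity in the sense of Rubin (1996) is thus attainable in polynomial time only with intervals whose worst-case length does not shrink.

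\section{Hardness Under Variable-Based MAR}
Mechanism (\ref{eq:mech}) uses exponentially many patterns and the full generality of Rubin's definition. Under variable-based MAR the barrier remains, but it is governed by a different complexity assumption.

A one-way function is computable in polynomial time, and every randomized polynomial-time algorithm inverts it on a random input with negligible probability. We use two published results. If one-way functions exist, there is a pseudorandom generator $g:\{0,1\}^k\to\{0,1\}^{2k}$ (H{\aa}stad et al., 1999). Polynomially many independent outputs of $g$ cannot then be distinguished from uniform strings in polynomial time. If they do not exist, every polynomial-time map $\psi$ of random bits $\omega$ can be inverted in distribution (Impagliazzo and Luby, 1989). That is, for every $\xi>0$ there is a randomized polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $k$, the pair $(\mathrm{Inv}\{\psi(\omega)\},\psi(\omega))$ is within total variation $\xi$ of $(\omega,\psi(\omega))$.

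\begin{theorem}\label{thm:owf}
Consider variable-based MAR mechanisms satisfying Assumption 2.
\begin{enumerate}
\item[(a)] If one-way functions exist, there is a polynomial-time samplable law for $X'$ given $B$ under which every polynomial-time estimator has worst-case error at least $\Delta-o(1)$. This holds even if $\theta\in\{\theta_0,\theta_1\}$ and $B$ is the only variable ever missing.
\item[(b)] Suppose one-way functions do not exist. Let $P_0,P_1$ be any two polynomial-time samplable sequences of laws at total variation distance at least $v>0$, and let $\eta>0$. There is a polynomial-time test between them that, for infinitely many $k$, errs with probability at most $\eta$ under both laws and every mechanism.
\end{enumerate}
In particular, a model of the kind described in (a) exists if and only if one-way functions exist.
\end{theorem}
\begin{proof}
(a) Let $X'=W$, where $W$ is $g$ of a uniform seed if $B=1$ and is uniform on $\{0,1\}^{2k}$ if $B=0$. Let $D(W)$ indicate that $W$ lies in the range of $g$. Then $D(W)\ne B$ with probability at most $2^{-k}$. Under $\theta_b$, let $B$ be missing with probability $1-\sigma$ when $A=0$ and $D(W)=b$, and never otherwise. This mechanism is variable-based MAR.

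Up to total variation $n2^{-k}$, the data come from reference experiment $b$ with $B$ removed from the flagged records. By Lemma~\ref{lem:ref}, they can be generated from $n$ independent draws of $W$ given $B=b$, without knowing $b$. By (\ref{eq:guess}), an estimator with error at most $(1-\varepsilon)\Delta$ for both $b$ and infinitely many $k$ would distinguish outputs of $g$ from uniform strings with advantage $\varepsilon-o(1)$. This is a contradiction.

(b) Reduce each record to $O=(1,Z)$ if it is complete and to $O=(0,Z_F)$ otherwise. Let $f_b(o)$ be the probability under $P_b$ of the value of $Z$ or $Z_F$ shown in $o$. Then $O$ has probability function $q_b(o)=w(o)f_b(o)$. The factor $w(o)\in[0,1]$ does not depend on $b$ and is at least $\sigma$ for complete records. Put $S=(f_1-f_0)/(f_1+f_0)$. Since $q_0$ and $q_1$ both sum to one,
\[
\sum_oq_1S=-\sum_oq_0S=\frac12\sum_o\frac{(q_1-q_0)^2}{q_1+q_0}\ge\frac\sigma2\sum_z\frac{\{P_1(z)-P_0(z)\}^2}{P_1(z)+P_0(z)}\ge\sigma v^2,
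\]
where the last step is the Cauchy--Schwarz inequality.

Let $\psi$ draw a fair bit $b$, a record from $P_b$, and a fair choice of whether to output $(1,Z)$ or $(0,Z_F)$. Its output has probability function $\bar q=(f_0+f_1)/4$, and the conditional mean of $2b-1$ given the output is $S$. Let $b'$ be the bit in the preimage returned by $\mathrm{Inv}$, and let $\tilde S(o)$ be the mean of $2b'-1$ on input $o$. For infinitely many $k$ we have $\sum_o\bar q\,|\tilde S-S|\le2\xi$. Every mechanism has $q_b\le4\bar q$, so $\sum_oq_b|\tilde S-S|\le8\xi$. With $\xi=\sigma v^2/16$, the bit $b'$ computed from one record equals $b$ with probability at least $1/2+\sigma v^2/4$. A majority vote over a constant number of records completes the test.

The laws at $\theta_0$ and $\theta_1$ are at total variation distance $(\theta_1-\theta_0)/2$. So (b) gives error at most $2\eta\Delta+o(1)$ for infinitely many $k$ in any samplable model, which proves the last statement.
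\end{proof}

The inequality $q_b\le4\bar q$ marks the difference between the two versions of MAR. Under variable-based MAR, the reduced records are never much more likely than they are in a simulation the analyst can run. Under Rubin's MAR, the mechanism can concentrate on worst-case instances.

\section{Application to the General Location Model}
The general location model (Little and Schluchter, 1985) takes the continuous variables to be normal given the categorical ones, with a common covariance matrix. Corder and Yang (2019) simulate confounders from this model. We now show that it too is hard, using a form of the encryption scheme of Regev (2009) that needs no modular reduction of the data.

Let $q$ be the least power of two with $q\ge k^3$, and let $m=\lceil30k\log_2k\rceil$. Let $\chi$ be the law on the integers in $[-k,k]$ with mass proportional to $e^{-j^2/(2k)}$. Draw $\Gamma$ uniformly from $\{0,\dots,q-1\}^{k\times m}$, draw $\mathbf s\sim\chi^k$ and $\mathbf e\sim\chi^m$, and put $\beta=\Gamma^T\mathbf s+\mathbf e\bmod q$. The following is the short-secret form of a standard assumption (Regev, 2009; Applebaum et al., 2009).

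\begin{assumption}[Learning with errors]\label{as:lwe}
Polynomial-size circuits have advantage $o(1)$ in distinguishing $(\Gamma,\beta)$ from a pair in which $\beta$ is independent of $\Gamma$ and uniform on $\{0,\dots,q-1\}^m$.
\end{assumption}

Let $J=3k$ and $N=2J+1$. The binary confounders are $B$, a vector $H$ of $m$ independent fair bits, and $Q_1,\dots,Q_J$. Given $B$, the $Q_j$ are independent of each other and of $H$, with
\[
\pr(Q_j=1\mid B)=\cos^2\{(2j-1+B)\pi/(2N)\}.
\]
Put $\Lambda=B+2\sum_jQ_j$. The continuous confounders are
\begin{equation}\label{eq:glm}
W=\begin{pmatrix}\Gamma H\\ \beta^TH+(q/2)\Lambda\end{pmatrix}+\epsilon_W,\qquad\epsilon_W\sim N(0,I_{k+1}).
\end{equation}
The mean of $W$ is linear in the binary confounders, with coefficients at most $q$. Define the single-index rule
\[
D(W)=1\big[\cos\{2\pi(W_{k+1}-\mathbf s^TW_{1:k})/q\}<0\big].
\]
Under \emph{mechanism $b$}, all the binary confounders are missing together with probability $1-\sigma$ when $A=0$ and $D(W)=b$. Otherwise the record is complete. This is variable-based MAR and satisfies Assumption~\ref{as:pos}.

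\begin{lemma}\label{lem:hide}
Fix any $\Gamma$ and let $\beta$ be uniform. For all large $k$, the total variation distance between the laws of $W$ given $B=0$ and given $B=1$ has expectation over $\beta$ at most $2^{-k}$.
\end{lemma}
The proof is in the appendix.

\begin{theorem}\label{thm:lwe}
Suppose Assumption~\ref{as:lwe} holds. Let $\hat\tau$ be computed by polynomial-size circuits from $(\Gamma,\beta)$ and the data, given in fixed-point form. Let $b$ be a fair bit, and let the data follow (\ref{eq:glm}) with parameter $\theta_b$ and mechanism $b$. Then, averaging over $b$ and $(\Gamma,\mathbf s,\mathbf e)$,
\[
E|\hat\tau-\tau_0|\ge\Delta-o(1).
\]
Maximum likelihood has error at most $4\gamma(\sigma n)^{-1/2}$ for every $(\Gamma,\beta)$.
\end{theorem}
\begin{proof}
Modulo $q$, the index $W_{k+1}-\mathbf s^TW_{1:k}$ equals $(q/2)B+\mathbf e^TH$ plus a centered normal error with variance at most $1+k^3$. For large $k$ we have $|\mathbf e^TH|\le mk<q/8$, and the normal error exceeds $q/8$ in size with probability at most $2^{-k}$. Hence $D(W)=B$ except with probability $2^{-k}$. The data are therefore within total variation $n2^{-k}$ of reference experiment $b$ with the binary confounders removed from flagged records.

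That experiment is defined for every pair $(\Gamma,\beta)$ and does not involve $\mathbf s$. Consider the following test of $(\Gamma,\beta)$: draw $b$, generate the experiment, run the estimator, and accept if $\hat b=b$. All its randomness, including the normal errors, is independent of $(\Gamma,\beta)$. It can be fixed at values that do not reduce the test's advantage. What remains is integer arithmetic followed by the estimator, which is a polynomial-size circuit.

If $\beta$ is uniform, Lemmas~\ref{lem:ref} and~\ref{lem:hide} show that the test accepts with probability at most $1/2+n2^{-k}$. By Assumption~\ref{as:lwe}, it accepts with probability at most $1/2+o(1)$ for the actual $\beta$. Inequality (\ref{eq:guess}) gives the lower bound. The last statement is Theorem~\ref{thm:stat}(a).
\end{proof}

\section{Summary and Future Work}
MAR allows the missingness mechanism to be dropped from the likelihood, but an analyst with limited computation may gain nothing from it. In the models above, the best polynomial-time error under MAR equals the best error without MAR. The assumption needed for this conclusion is exactly $\NP\not\subseteq\BPP$ for Rubin's version, and exactly the existence of one-way functions for the variable-based version. A general guarantee that an imputation method is both accurate and fast must therefore restrict the confounder model or the mechanism further. Correct specification, MAR and a high proportion of complete records are not enough.

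These are worst-case results. They rely on strongly dependent confounders and intricate mechanisms, and they do not suggest that FI performs badly in small problems such as those of Corder and Yang (2019). The exponential bound in Theorem~\ref{thm:np} is tight in $k$, but in terms of the total number of confounders it is only $2^{\Omega(p^{1/4})}$. We have not determined whether this can be raised to $2^{\Omega(p)}$. Nor have we determined whether the normal general location model is NP-hard under Rubin's MAR, as opposed to hard under Assumption~\ref{as:lwe}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. \emph{CRYPTO}.

Blum, M. (1986). How to prove a theorem so no one else can claim it. \emph{Proc.\ Int.\ Congress of Mathematicians}.

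Calabro, C., Impagliazzo, R., Kabanets, V. and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J.\ Comput.\ Syst.\ Sci.} 74.

Ch\'erief-Abdellatif, B.-E. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Cooper, G. F. (1990). The computational complexity of probabilistic inference using Bayesian belief networks. \emph{Artif.\ Intell.} 42.

Corder, N. and Yang, S. (2019). Estimating average treatment effects utilizing fractional imputation when confounders are subject to missingness. arXiv:1905.11497.

Dagum, P. and Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. \emph{Artif.\ Intell.} 60.

Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

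Goldreich, O. (1990). A note on computational indistinguishability. \emph{Inf.\ Process.\ Lett.} 34.

Goldreich, O., Micali, S. and Wigderson, A. (1991). Proofs that yield nothing but their validity. \emph{J.\ ACM} 38.

H{\aa}stad, J., Impagliazzo, R., Levin, L. A. and Luby, M. (1999). A pseudorandom generator from any one-way function. \emph{SIAM J.\ Comput.} 28.

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. \emph{FOCS}.

Kilian, J., Petrank, E. and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. \emph{STOC}.

Kim, J. K. (2011). Parametric fractional imputation for missing data analysis. \emph{Biometrika} 98.

Klivans, A. R. and Sherstov, A. A. (2009). Cryptographic hardness for learning intersections of halfspaces. \emph{J.\ Comput.\ Syst.\ Sci.} 75.

Lipsitz, S. R. and Ibrahim, J. G. (1996). A conditional model for incomplete covariates in parametric regression models. \emph{Biometrika} 83.

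Little, R. J. A. and Schluchter, M. D. (1985). Maximum likelihood estimation for mixed continuous and categorical data with missing values. \emph{Biometrika} 72.

Manski, C. F. (2003). \emph{Partial Identification of Probability Distributions}. Springer.

Mohan, K. and Pearl, J. (2021). Graphical models for processing missing data. \emph{J.\ Am.\ Stat.\ Assoc.} 116.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. \emph{J.\ ACM} 56.

Robins, J. M. and Gill, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. \emph{Stat.\ Med.} 16.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat.\ Med.} 16.

Rubin, D. B. (1976). Inference and missing data. \emph{Biometrika} 63.

Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.

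Rubin, D. B. (1996). Multiple imputation after 18+ years. \emph{J.\ Am.\ Stat.\ Assoc.} 91.

Seaman, S., Galati, J., Jackson, D. and Carlin, J. (2013). What is meant by ``missing at random''? \emph{Stat.\ Sci.} 28.

Stockmeyer, L. (1983). The complexity of approximate counting. \emph{STOC}.

Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \emph{Theor.\ Comput.\ Sci.} 47.

Van den Broeck, G., Mohan, K., Choi, A., Darwiche, A. and Pearl, J. (2015). Efficient algorithms for Bayesian network parameter learning from incomplete data. \emph{UAI}.

Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Zachos, S. (1988). Probabilistic quantifiers and games. \emph{J.\ Comput.\ Syst.\ Sci.} 36.

Zou, Y., Hu, H., Kremling, G. and N\"af, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.\par}

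\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}
\section{Appendix}
\subsection{Estimation with and without MAR}
\paragraph*{Proof of Theorem~\ref{thm:stat}}
(a) The complete-data density is affine in $\theta$, so the ignorable log likelihood is concave on $[0,1]$. If its maximizer $\hat\theta$ exceeds $\theta+u$, then $L(P_{\theta+u})\ge L(P_\theta)$, and similarly on the other side. By (\ref{eq:base}), $h^2(P_\theta,P_{\theta'})$ is half the squared Hellinger distance between Bernoulli laws with means $\theta$ and $\theta'$. It is therefore at least $(\theta-\theta')^2/2$. Lemma~\ref{lem:lr} gives
\[
\pr(|\hat\theta-\theta|>u)\le2e^{-n\sigma u^2/4}.
\]
Integrating over $u$ yields $E|\hat\theta-\theta|\le2\{\pi/(\sigma n)\}^{1/2}\le4(\sigma n)^{-1/2}$.

(b) Let $a_j=\pr(B=j,\ \text{record complete}\mid A=0)$. Assumption 2 gives $\sigma\theta\le a_1\le\theta$ and $\sigma(1-\theta)\le a_0\le1-\theta$. So $\theta$ lies between
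\[
\theta_-=\max(a_1,\,1-a_0/\sigma)\qquad\text{and}\qquad\theta_+=\min(a_1/\sigma,\,1-a_0).
\]
These satisfy $\theta_-\ge\sigma\theta_+$ and $1-\theta_+\ge\sigma(1-\theta_-)$. Adding the two inequalities gives $\theta_+-\theta_-\le(1-\sigma)/(1+\sigma)$. The midpoint is therefore within $\Delta/\gamma$ of $\theta$.

Estimate $a_j$ by twice the proportion of records that are complete with $A=0$ and $B=j$. Then $E|\hat a_j-a_j|\le n^{-1/2}$, and the estimated midpoint differs from the true one by at most $(|\hat a_0-a_0|+|\hat a_1-a_1|)/\sigma$. This proves the upper bound.

For the lower bound, remove all of $X$ from the flagged records in the two reference experiments. Both mechanisms satisfy Assumption 2. By Lemma~\ref{lem:ref} the observed laws coincide, while the treatment effects are $\Delta$ and $-\Delta$. \qed

\subsection{Concealment in the General Location Model}
\paragraph*{Proof of Lemma~\ref{lem:hide}}
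Put $\phi_j=(2j-1+b)\pi/(2N)\in(0,\pi/2)$. Given $B=b$, the generating function of $\Lambda$ is
\[
g_b(z)=z^b\prod_{j=1}^J(\sin^2\phi_j+z^2\cos^2\phi_j)=\frac{(1+z)^N+(-1)^b(1-z)^N}{2^N}.
\]
To see the second equality, note that both sides have degree $2J+b$ and equal one at $z=1$. Both vanish at $z=0$ if $b=1$. Both also vanish at the $2J$ points $z=\pm i\tan\phi_j$, where $(1+z)/(1-z)=e^{\pm2i\phi_j}$. It follows that
\[
|g_0(e^{iqt/2})-g_1(e^{iqt/2})|=2|\sin(qt/4)|^N .
\]

Let $\nu_b(a,u)$ be the law of the integer pair $\{\Gamma H,\ \beta^TH+(q/2)\Lambda\}$ given $B=b$. Adding $\epsilon_W$ cannot increase total variation, so it suffices to compare $\nu_0$ and $\nu_1$. The first component takes at most $(mq)^k$ values and the second at most $q(m+N)$. Define
\[
F_a(t)=2^{-m}\sum_{x\in\{0,1\}^m:\ \Gamma x=a}e^{it\beta^Tx}.
\]
The Fourier transform of $\nu_b(a,\cdot)$ is $F_a(t)g_b(e^{iqt/2})$. By Fourier inversion,
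\[
\frac12\sum_{a,u}|\nu_0(a,u)-\nu_1(a,u)|\le\frac{q(m+N)}{2\pi}\int_{-\pi}^{\pi}|\sin(qt/4)|^N\sum_a|F_a(t)|\,dt .
\]

If $|t|\le4\pi/(3q)$, then $|\sin(qt/4)|\le\sqrt3/2$ and $\sum_a|F_a(t)|\le1$. The integrand is then at most $(3/4)^{3k}$.

If $4\pi/(3q)<|t|\le\pi$, then $|Ee^{it\beta_1}|\le1/\{q|\sin(t/2)|\}\le\pi/(q|t|)\le3/4$. Writing $d(x,x')$ for Hamming distance and using independence of the coordinates of $\beta$,
\[
E\sum_a|F_a(t)|^2\le4^{-m}\sum_{x,x'}(3/4)^{d(x,x')}=(7/8)^m .
\]
By the Cauchy--Schwarz inequality, $E\sum_a|F_a(t)|\le(mq)^{k/2}(7/8)^{m/2}$.

The expected total variation distance is therefore at most
\[
q(m+N)\big\{(27/64)^k+(mq)^{k/2}(7/8)^{m/2}\big\}.
\]
For large $k$ we have $mq\le k^5$, while $(7/8)^m\le k^{-5.7k}$. The bound is thus below $2^{-k}$ for all large $k$. \qed

\end{document}
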